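# Sharp convergence criteria for coercive elliptic hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elliptic hemivariational inequality in a reflexive Banach space, with operator $A$, potential $j$, convex constraint set $K$, load $f$ and, possibly, a continuous convex term $\varphi$. Sofonea and Tarzia proved a criterion for convergence to the solution under additional continuity assumptions, and asked whether these can be relaxed or removed. We give a necessary and sufficient condition for their criterion to be valid. We assume that $A$ is bounded and demicontinuous, that $j$ is Lipschitz on bounded sets and satisfies a mild regularity condition, and that $A+\partial j$ is coercive and of type $(S_+)$. The solution need not be unique. If, moreover, $A$ is continuous and $\partial j$ is compact, the condition is that $f-Au-\partial j(u)\subset\partial\varphi(u)+N_K(u)$ at every solution $u$. Under the usual strong monotonicity, growth and smallness assumptions we prove two further results. When this inclusion fails, no sound test which is local in $j$ and inherited by subsequences recognizes all sequences converging to the solution. In contrast, evaluating $A$ and $j^0$ at a midpoint gives a criterion which needs no additional assumption, with two-sided error estimates of sharp order. We apply the results to a membrane in contact with an obstacle.

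**Keywords.** Hemivariational inequality; Convergence criterion; Optimal well-posedness concept; Clarke subdifferential; Elastic membrane.

**2020 Mathematics Subject Classification.** 47J20, 49J40, 49J52, 49K40, 74K15.

## 1. Introduction

Hemivariational inequalities are the weak form of boundary value problems with nonsmooth, possibly nonmonotone laws, such as those of Contact Mechanics [12, 18]. Their solutions are approximated by penalization, discretization or perturbation of the data, and each method needs a convergence proof; see [1, 9], for instance.

Well-posedness concepts organize such proofs by singling out a class of approximating sequences, all of which converge to the solution. The idea is due to Tykhonov [21]. It was carried over to variational inequalities in [11] and to hemivariational inequalities in [7]; see also [17, 20]. A concept is *optimal* if, conversely, every sequence converging to the solution is approximating. It then provides a convergence criterion.

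Throughout the paper, $X$ is a real reflexive Banach space, $K\subset X$, $A:X\to X^*$ and $f\in X^*$. The function $\varphi:X\to\mathbb R$ is convex, and $j:X\to\mathbb R$ is locally Lipschitz with Clarke directional derivative $j^0$.

**Problem $\mathscr P$.** *Find $u\in K$ such that*
$$\langle Au,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge\langle f,v-u\rangle\quad\forall\,v\in K.\tag{1.1}$$

The criterion in question consists of the condition $d(u_n,K)\to0$ and the existence of $0\le\varepsilon_n\to0$ such that
$$\langle Au_n-f,v-u_n\rangle+j^0(u_n;v-u_n)+\varphi(v)-\varphi(u_n)+\varepsilon_n(1+\|v-u_n\|)\ge0\quad\forall\,v\in K,\ n\in\mathbb N.\tag{1.2}$$

Two earlier results are closest to ours. Gariboldi, Ochal, Sofonea and Tarzia [6, Theorem 8] proved that these conditions are equivalent to $u_n\to u$ when $X$ is a Hilbert space, $j=0$, $A$ is strongly monotone and Lipschitz, and $\varphi$ is Lipschitz on bounded sets. Sofonea and Tarzia [19, Theorem 4.1] proved the equivalence for $\varphi=0$, under the standard hypothesis (M) recalled in Section 2 and four additional assumptions. Two of these are the continuity of $A$ and the estimate
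$$j^0(x;h)-j^0(y;h)\le d_j(\|x-y\|)\,\|h\|\quad\forall\,x,y,h\in X,\tag{1.3}$$
where $d_j$ is continuous and $d_j(0)=0$. Both papers ask whether their additional assumptions can be relaxed or removed. The question matters because (M) and (1.3) force $j$ to be of class $C^1$ (Remark 4.1).

We answer it as follows.

First, we find a necessary and sufficient condition for the validity of the criterion (Theorem 4.1). We work under the boundedness, coercivity, $(S_+)$ and regularity hypotheses (H1)–(H5) below, which hold in the settings of [6, 19] and allow several solutions. Under a compactness assumption, the condition is that
$$f-Au-\partial j(u)\subset\partial\varphi(u)+N_K(u)\tag{1.4}$$
at every solution $u$. For comparison, (1.1) only says that the two sets in (1.4) intersect. If (M) holds, $\varphi=0$ and $u$ is interior to $K$, the criterion is valid exactly when $A$ is continuous at $u$ and $j$ is Fréchet differentiable at $u$ (Corollary 4.1).

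Second, under (M), we identify the largest sound test which is inherited by subsequences and uses $j$ only near the points $u_n$. It recognizes all sequences converging to $u$ if and only if (1.4) holds (Theorem 4.2).

Third, we show that if $A$ and $j^0(\cdot\,;v-u_n)$ are evaluated in (1.2) at $\frac12(u_n+v)$ instead of $u_n$, then the criterion holds under (M) with none of the additional assumptions (Theorem 4.3).

Section 2 contains the hypotheses and some preliminary facts. In Section 3 we compare several classes of approximating sequences. The main results are proved in Section 4. In Section 5 we make our condition explicit for the membrane problem of [19].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,r)$ for a closed ball, and $a^+=\max\{a,0\}$. The normal cone to $K$ at $u$ is $N_K(u)$. Upper and lower limits as $x\to u$ include the value at $x=u$. For the Clarke calculus we refer to [4].

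**Sets and operators.** We write $K_n\xrightarrow{M}K$ for Mosco convergence [14]. This means that each point of $K$ is a strong limit of points $x_n\in K_n$, and that $K$ contains the weak limit of every weakly convergent subsequence of any sequence $x_n\in K_n$.

The operator $A$ is *bounded* if it maps bounded sets to bounded sets, and *demicontinuous* if $x_n\to x$ implies $Ax_n\rightharpoonup Ax$. It is *pseudomonotone* if it is bounded and the conditions $x_n\rightharpoonup x$, $\limsup\langle Ax_n,x_n-x\rangle\le0$ imply $\liminf\langle Ax_n,x_n-v\rangle\ge\langle Ax,x-v\rangle$ for all $v\in X$.

**The hypotheses.** Put $Tx=Ax+\partial j(x)-f$ and
$$\Phi(x;h)=\langle Ax-f,h\rangle+j^0(x;h)=\max_{\zeta\in Tx}\langle\zeta,h\rangle,\qquad G(x,v)=\Phi(x;v-x)+\varphi(v)-\varphi(x).\tag{2.1}$$
We consider the following conditions.

- **(H1)** $K$ is nonempty, closed and convex, $\varphi$ is convex and continuous, and $f\in X^*$.
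- **(H2)** $A$ is bounded and demicontinuous, and $j$ is Lipschitz on bounded sets.
- **(H3)** For each $r>0$, $\ \sup_{\|z\|\le r}\Phi(x;z-x)/\|x\|\to-\infty$ as $\|x\|\to\infty$.
- **(H4)** If $x_n\rightharpoonup x$ and $\liminf\Phi(x_n;x-x_n)\ge0$, then $x_n\to x$.
- **(H5)** $j(x+h)-j(x)=\int_0^1j^0(x+sh;h)\,ds$ for all $x,h\in X$.

Condition (H3) expresses coercivity, and (H4) is Browder's condition $(S_+)$ for $T$; see [22]. We denote by $\Sigma$ the set of solutions of Problem $\mathscr P$ and always assume that $\Sigma\ne\emptyset$.

Under (H2), $\Phi$ is upper semicontinuous on $X\times X$ and sublinear in its second argument. In particular, $-\Phi(x;-h)\le\Phi(x;h)$. Moreover, $T$ is bounded on each bounded set $B$, say by $L$, so that
$$|\Phi(x;h)-\Phi(x;k)|\le L\|h-k\|\quad\forall\,x\in B,\ h,k\in X.\tag{2.2}$$
A point $u\in K$ is a solution exactly when it minimizes the continuous convex function $G(u,\cdot)$ on $K$. By the convex sum rule, this is equivalent to
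$$0\in Tu+\partial\varphi(u)+N_K(u).\tag{2.3}$$

The standard hypothesis used in [19] is the following.

- **(M)** $A$ is pseudomonotone and $\langle Ax-Ay,x-y\rangle\ge m_A\|x-y\|^2$ for all $x,y\in X$. The function $j$ is locally Lipschitz and, for some $c_0,c_1\ge0$ and $0\le\alpha_j<m_A$,

$$\|\xi\|\le c_0+c_1\|x\|\quad\forall\,x\in X,\ \xi\in\partial j(x),\tag{2.4}$$
$$j^0(x;y-x)+j^0(y;x-y)\le\alpha_j\|x-y\|^2\quad\forall\,x,y\in X.\tag{2.5}$$

Under (H1) and (M), Problem $\mathscr P$ has exactly one solution [18, Theorem 84].

**Relations between the hypotheses.** The next lemma belongs to the theory of paraconvex functions; see [10]. We include a proof because the constant matters.

**Lemma 2.1.** *A locally Lipschitz function $j$ satisfies (2.5) if and only if*
$$j((1-s)x+sy)\le(1-s)j(x)+sj(y)+\tfrac{\alpha_j}2s(1-s)\|x-y\|^2\quad\forall\,x,y\in X,\ s\in[0,1].\tag{2.6}$$
*In that case $j$ is regular in the sense of Clarke, and*
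$$j^0(x;h)\le\frac{j(x+th)-j(x)}t+\frac{\alpha_j}2t\|h\|^2\quad\forall\,x,h\in X,\ t>0.\tag{2.7}$$

*Proof.* Put $\phi(s)=j(x+sh)$. Condition (2.6) says that $s\mapsto\phi(s)+\frac{\alpha_j}2s^2\|h\|^2$ is convex for all $x,h$. If (2.5) holds and $\phi$ is differentiable at $s<s'$, then $\phi'(s)-\phi'(s')\le\alpha_j(s'-s)\|h\|^2$. As $\phi$ is locally Lipschitz, this gives the convexity.

Conversely, the convexity implies that, for $0<\lambda<t$,
$$\frac{j(y+\lambda h)-j(y)}\lambda\le\frac{j(y+th)-j(y)}t+\frac{\alpha_j}2t\|h\|^2.$$
Letting $y\to x$ and $\lambda\downarrow0$ gives (2.7). Letting $t\downarrow0$ in (2.7) gives regularity. Adding two instances of (2.7) with $t=1$ gives (2.5). □

**Proposition 2.1.**

(a) *If $j$ or $-j$ is regular, then* (H5) *holds.*

(b) *Condition* (M) *implies* (H2)–(H5). *With $m=m_A-\alpha_j$, it also implies that, for all $x,y\in X$,*
$$\Phi(x;y-x)+\Phi(y;x-y)\le-m\|x-y\|^2,\tag{2.8}$$
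$$\Phi(x;y-x)\le\Phi(y;y-x).\tag{2.9}$$

(c) *Condition* (H4) *holds if $A$ is strongly monotone and $\limsup j^0(x_n;x-x_n)\le0$ whenever $x_n\rightharpoonup x$.*

*Proof.* (a) Recall that $j^0(y;h)=(-j)^0(y;-h)$. In either case, therefore, $j^0(x+sh;h)=\phi'(s)$ wherever $\phi(s)=j(x+sh)$ is differentiable. Integration gives (H5).

(b) Let $x_n\to x$. Then $\langle Ax_n,x_n-x\rangle\to0$, so $\liminf\langle Ax_n,x-v\rangle\ge\langle Ax,x-v\rangle$ for all $v\in X$. Thus $A$ is demicontinuous. By (2.4) and the mean value theorem, $j$ is Lipschitz on $B(0,R)$ with constant $c_0+c_1R$. This proves (H2).

Inequality (2.8) follows from (2.5) and the strong monotonicity of $A$, and it implies (2.9). For $\|z\|\le r$, (2.8) and (2.2) give $\Phi(x;z-x)\le-m\|x-z\|^2+L\|x-z\|$, whence (H3). For a fixed $\zeta\in Tx$, (2.8) gives
$$m\|x_n-x\|^2\le-\Phi(x_n;x-x_n)-\langle\zeta,x_n-x\rangle,$$
whence (H4). Finally, (H5) follows from Lemma 2.1 and (a).

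(c) It suffices to pass to the upper limit in
$$m_A\|x_n-x\|^2\le-\Phi(x_n;x-x_n)+j^0(x_n;x-x_n)+\langle f-Ax,x_n-x\rangle.\qquad\square$$

## 3. Well-posedness results

For a sequence $\{u_n\}\subset X$ we consider the statements below. The first four come from [19].

- $(S_1)$ $d(u_n,K)\to0$.
- $(S_2)$ There are $w_n\to0$ such that $u_n+w_n\in K$ for all $n$.
- $(S_3)$ There are sets $K_n\xrightarrow{M}K$ such that $u_n\in K_n$ for all $n$.
- $(S_4)$ There are $0\le\varepsilon_n\to0$ such that (1.2) holds.
- $(S_5)$ $d(u_n,\Sigma)\to0$.
- $(S_6)$ $\liminf G(u_n,v)\ge0$ for each $v\in K$.
- $(S_7)$ There are $0\le\varepsilon_n\to0$ such that, for all $v\in K$ and all $n$,

$$\sup_{y\in B(u_n,\varepsilon_n)}\Phi(y;v-u_n)+\varphi(v)-\varphi(u_n)+\varepsilon_n(1+\|v-u_n\|)\ge0.$$

The enlargement in $(S_7)$ is modelled on Goldstein's subdifferential [8]. Statement $(S_4)$ means that $\rho(u_n)\to0$, where
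$$\rho(x)=\sup_{v\in K}\frac{(-G(x,v))^+}{1+\|v-x\|}.\tag{3.1}$$
This residual is finite because $\varphi$ has a subgradient at $x$.

For $i=1,2,3$, let $\mathscr T_i$ be the set of sequences satisfying $(S_i)$ and $(S_4)$. We also put
$$\mathscr T_{\rm loc}=\{\{u_n\}:(S_1),(S_6)\text{ hold}\},\qquad\mathscr T_{\rm ball}=\{\{u_n\}:(S_1),(S_7)\text{ hold}\},$$
$$\mathscr T_{\mathscr P}=\{\{u_n\}:(S_5)\text{ holds}\}.$$

**Definition 3.1.** Let $\mathscr T$ be a set of sequences. Problem $\mathscr P$ is *$\mathscr T$-well-posed* if $\mathscr T\subset\mathscr T_{\mathscr P}$. This well-posedness concept is *optimal* if $\mathscr T=\mathscr T_{\mathscr P}$.

When $\Sigma$ is a singleton, these are the notions of [19].

**Theorem 3.1.** *Assume* (H1)–(H4). *Then $\Sigma$ is compact and*
$$\mathscr T_1=\mathscr T_2=\mathscr T_3\subset\mathscr T_{\rm loc}\subset\mathscr T_{\mathscr P}=\mathscr T_{\rm ball}.$$

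For $\varphi=0$, the relations $\mathscr T_1=\mathscr T_2\subset\mathscr T_3\subset\mathscr T_{\mathscr P}$ are proved in [19, Theorem 3.1] under (M) and a weak upper semicontinuity condition on $j^0$. It is remarked there, without proof, that the latter condition can be avoided. The following lemma extends that compactness argument, in a form which we use again in Section 4.

**Lemma 3.1.** *Assume* (H1)–(H4) *and let $\theta\in[0,1)$. Let $\{u_n\}$ be a sequence whose weak subsequential limits all lie in $K$. Suppose that for each $v\in K$ there are $y_n\in X$ and $0\le\eta_n\to0$, possibly depending on $v$, such that*
$$e_n:=y_n-u_n-\theta(v-u_n)\to0,\qquad\Phi(y_n;v-u_n)+\varphi(v)-\varphi(u_n)\ge-\eta_n(1+\|v-u_n\|).\tag{3.2}$$
*Then $\{u_n\}$ is bounded, and each subsequence has a further subsequence converging strongly to a point of $\Sigma$. In particular, $\{u_n\}\in\mathscr T_{\mathscr P}$.*

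*Proof.* We use the identity
$$(1-\theta)(v-u_n)=v+e_n-y_n.\tag{3.3}$$

*Step i) Boundedness.* Fix $v\in K$. Since $\varphi$ has a subgradient at $v$, we have $\varphi(v)-\varphi(u_n)\le c\|v-u_n\|$ for some $c$. Hence (3.2) and (3.3) give
$$\Phi(y_n;v+e_n-y_n)\ge-C(1+\|y_n\|),$$
with $C$ independent of $n$. By (H3), $\{y_n\}$ is bounded. By (3.3), so is $\{u_n\}$.

*Step ii) Strong convergence.* From any subsequence we extract a further one with $u_n\rightharpoonup\bar u\in K$. Take $v=\bar u$. Then $y_n\rightharpoonup\bar u$. Since $\varphi$ is weakly lower semicontinuous, (3.2) gives $\liminf\Phi(y_n;\bar u-u_n)\ge0$. By (3.3) and (2.2), $\liminf\Phi(y_n;\bar u-y_n)\ge0$. Now (H4) gives $y_n\to\bar u$, and (3.3) gives $u_n\to\bar u$.

*Step iii) The limit is a solution.* For any $v\in K$, the upper semicontinuity of $\Phi$ and (3.2) yield
$$\Phi(\bar u+\theta(v-\bar u);v-\bar u)+\varphi(v)-\varphi(\bar u)\ge0.$$
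Replace $v$ by $\bar u+s(v-\bar u)$ with $0<s\le1$, use the convexity of $\varphi$, and divide by $s$. This gives the same inequality with $s\theta$ in place of $\theta$. Letting $s\downarrow0$, we obtain $G(\bar u,v)\ge0$. □

*Proof of Theorem 3.1.* We apply Lemma 3.1 with $\theta=0$. The choice $y_n=u_n$ shows that $\Sigma$ is compact, and that the sequences in $\mathscr T_3$ or in $\mathscr T_{\rm loc}$ are bounded and belong to $\mathscr T_{\mathscr P}$. Choosing $y_n$ which attains the supremum in $(S_7)$ up to $1/n$ shows that $\mathscr T_{\rm ball}\subset\mathscr T_{\mathscr P}$.

Clearly $(S_1)$ and $(S_2)$ are equivalent. As in [19], they imply $(S_3)$ with $K_n=K+B(0,\|w_n\|)$. Conversely, a sequence in $\mathscr T_3$ satisfies $d(u_n,K)\le d(u_n,\Sigma)\to0$. Thus $\mathscr T_1=\mathscr T_2=\mathscr T_3$. For bounded sequences $(S_4)$ implies $(S_6)$, so $\mathscr T_1\subset\mathscr T_{\rm loc}$.

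Finally, let $\{u_n\}\in\mathscr T_{\mathscr P}$, and choose $z_n\in\Sigma$ with $u_n-z_n\to0$. Then $(S_1)$ holds. Since $\Sigma$ is compact, $\varphi(u_n)-\varphi(z_n)\to0$. By (2.2) on $\Sigma$,
$$\Phi(z_n;v-u_n)+\varphi(v)-\varphi(u_n)\ge G(z_n,v)-L\|u_n-z_n\|-|\varphi(u_n)-\varphi(z_n)|.$$
As $G(z_n,v)\ge0$ for $v\in K$, statement $(S_7)$ holds with $\varepsilon_n=(1+L)\|u_n-z_n\|+|\varphi(u_n)-\varphi(z_n)|$. □

## 4. Convergence criteria

We now determine when the two inclusions in Theorem 3.1 are equalities. For $u\in\Sigma$ and $v\in K$, put
$$h_v=\frac{v-u}{1+\|v-u\|},\qquad p_v=\frac{\varphi(v)-\varphi(u)}{1+\|v-u\|},$$
and define
$$\beta_u(x)=\sup_{v\in K}\big[\Phi(x;-h_v)-p_v\big],\qquad\delta(u)=\limsup_{x\to u}\beta_u(x).\tag{4.1}$$
These quantities are nonnegative, as the choice $v=u$ shows. They are finite because $\|h_v\|\le1$ and $p_v$ is bounded below. The equality $\beta_u(u)=0$ says that $\langle-\zeta,v-u\rangle\le\varphi(v)-\varphi(u)$ for all $\zeta\in Tu$ and $v\in K$. Hence
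$$\beta_u(u)=0\iff\text{(1.4) holds}.\tag{4.2}$$

One part of the theorem uses the following compactness condition at $u$:
$$x_n\to u,\quad\zeta_n\in Tx_n\quad\Longrightarrow\quad\{\zeta_n\}\text{ has a strongly convergent subsequence}.\tag{4.3}$$
It holds if $A$ is continuous and $\partial j$ maps bounded sets to relatively compact sets. In particular, it follows from (H2) when $\dim X<\infty$.

Our main result is the following.

**Theorem 4.1.** *Assume* (H1)–(H5).

(a) *For every $u\in\Sigma$ we have $\limsup_{x\to u}\rho(x)=\delta(u)$. The equalities $\mathscr T_1=\mathscr T_2=\mathscr T_3=\mathscr T_{\mathscr P}$ hold if and only if $\delta(u)=0$ for every $u\in\Sigma$.*

(b) *The equality $\mathscr T_{\rm loc}=\mathscr T_{\mathscr P}$ holds if and only if (1.4) holds for every $u\in\Sigma$.*

(c) *If (4.3) holds at every $u\in\Sigma$, then $\delta(u)=\beta_u(u)$ on $\Sigma$. In this case $\mathscr T_1=\mathscr T_2=\mathscr T_3=\mathscr T_{\mathscr P}$ if and only if (1.4) holds for every $u\in\Sigma$.*

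For each test point, the residual $\rho(x)$ uses the most favourable element of $Tx$, whereas $\beta_u(x)$ uses the least favourable one. The next lemma shows that the difference disappears on open sets. It is a form of the minimality property of Clarke subdifferentials studied in [2].

**Lemma 4.1.** *Assume* (H2) *and* (H5). *For every nonempty bounded open set $U\subset X$ and every $h\in X$,*
$$\sup_{x\in U}\big(-\Phi(x;h)\big)=\sup_{x\in U}\Phi(x;-h).$$

*Proof.* Sublinearity gives the inequality "$\le$". Denote the left-hand side by $c$ and fix $x\in U$. For $y$ near $x$ and small $\lambda>0$, the points $y_s=y-(1-s)\lambda h$, $s\in[0,1]$, lie in $U$. By (H5),
$$\frac{j(y-\lambda h)-j(y)}\lambda=-\int_0^1j^0(y_s;h)\,ds\le c+\int_0^1\langle Ay_s-f,h\rangle\,ds.$$
The function $\langle A\,\cdot\,,h\rangle$ is continuous. Letting $y\to x$ and $\lambda\downarrow0$, we obtain $j^0(x;-h)\le c+\langle Ax-f,h\rangle$, that is, $\Phi(x;-h)\le c$. □

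*Proof of Theorem 4.1.* (a) Fix $u\in\Sigma$ and put
$$\gamma(x)=\sup_{v\in K}\big[-\Phi(x;h_v)-p_v\big]\ge0.$$
Let $e=\|x-u\|\le1$. By (2.2), for every $v\in K$,
$$\big|G(x,v)-\big[\Phi(x;v-u)+\varphi(v)-\varphi(u)\big]\big|\le\omega(x):=Le+|\varphi(x)-\varphi(u)|.\tag{4.4}$$
Each of the numbers $1+\|v-x\|$ and $1+\|v-u\|$ is at most $1+e$ times the other. Therefore
$$\rho(x)\le(1+e)\gamma(x)+\omega(x),\qquad\gamma(x)\le(1+e)\rho(x)+\omega(x).$$
So $\rho$ and $\gamma$ have the same upper limit at $u$. Interchanging the suprema over $x$ and $v$ and using Lemma 4.1, we get $\sup_U\gamma=\sup_U\beta_u$ for every open ball $U$ centred at $u$. This proves that $\limsup_{x\to u}\rho(x)=\delta(u)$.

If $\delta(u)>0$, there is a sequence $u_n\to u$ with $\rho(u_n)\to\delta(u)$, and it belongs to $\mathscr T_{\mathscr P}\setminus\mathscr T_1$. Suppose now that $\delta$ vanishes on $\Sigma$, and let $\{u_n\}\in\mathscr T_{\mathscr P}$. Since $\Sigma$ is compact, each subsequence has a further subsequence converging to a point of $\Sigma$, along which $\rho(u_n)\to0$. Hence $\{u_n\}\in\mathscr T_1$. Theorem 3.1 completes the proof of (a).

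(b) Let $u\in\Sigma$ and $v\in K$. Lemma 4.1 and the upper semicontinuity of $\Phi$ give
$$\liminf_{x\to u}\Phi(x;v-u)=-\limsup_{x\to u}\Phi(x;u-v)=-\Phi(u;u-v).$$
By (4.4), it follows that
$$\liminf_{x\to u}G(x,v)=-\Phi(u;u-v)+\varphi(v)-\varphi(u).$$
Thus all sequences converging to $u$ satisfy $(S_6)$ if and only if $\beta_u(u)=0$. We conclude by (4.2) and the subsequence argument used in (a).

(c) Clearly $\beta_u(u)\le\delta(u)$. Choose $x_n\to u$, $v_n\in K$ and $\zeta_n\in Tx_n$ such that $-\langle\zeta_n,h_{v_n}\rangle-p_{v_n}\to\delta(u)$. By (4.3) we may assume that $\zeta_n\to\zeta$. For every $h$ we have $\langle\zeta,h\rangle\le\limsup\Phi(x_n;h)\le\Phi(u;h)$, so $\zeta\in Tu$. Consequently,
$$-\langle\zeta_n,h_{v_n}\rangle-p_{v_n}\le\beta_u(u)+\|\zeta_n-\zeta\|,$$
and $\delta(u)\le\beta_u(u)$. The last assertion follows from (a) and (4.2). □

In the setting of [19], the number $\delta(u)$ can be computed from the values of $j$, provided that $A$ is continuous at $u$.

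**Corollary 4.1.** *Assume* (H1) *and* (M), *and let $u$ be the solution.*

(a) *If $A$ is continuous at $u$, then $\delta(u)=\lim_{t\downarrow0}b(t)$, where*
$$b(t)=\sup_{v\in K}\Big[\frac{j(u-th_v)-j(u)}t-\langle Au-f,h_v\rangle-p_v\Big].$$

(b) *If $A$ is continuous at $u$ and $j$ is Fréchet differentiable at $u$, then $\mathscr T_1=\mathscr T_2=\mathscr T_3=\mathscr T_{\mathscr P}$.*

(c) *If $\varphi=0$ and $u$ is an interior point of $K$, then the converse of* (b) *holds.*

*Proof.* Let $\ell$ be a Lipschitz constant of $j$ on $B(u,2)$. For $e=\|x-u\|\le1$, $\|h\|\le1$ and $0<t\le1$, inequality (2.7) gives
$$j^0(x;h)\le\frac{j(u+th)-j(u)}t+\frac{2\ell e}t+\frac{\alpha_jt}2.\tag{4.5}$$

(a) Taking $h=-h_v$ in (4.5), we get
$$\beta_u(x)\le b(t)+\|Ax-Au\|+\frac{2\ell e}t+\frac{\alpha_jt}2.$$
Hence $\delta(u)\le b(t)+\alpha_jt/2$. On the other hand, by (H5), the bracket in the definition of $b(t)$ equals
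$$\int_0^1\big[\Phi(x_s;-h_v)-p_v+\langle Ax_s-Au,h_v\rangle\big]\,ds,\qquad x_s=u-sth_v.$$
Therefore $b(t)\le\sup_{x\in B(u,t)}\big(\beta_u(x)+\|Ax-Au\|\big)$. We let $t\downarrow0$ in both estimates.

(b) Since $j$ is regular, $j^0(u;\cdot)=\langle j'(u),\cdot\rangle$. By (a), $\delta(u)=\sup_{v\in K}[-\Phi(u;h_v)-p_v]$, which is zero because $u$ is a solution. Theorem 4.1(a) applies.

(c) Assume that $\delta(u)=0$. We have $p_v=0$, and the set $\{h_v:v\in K\}$ contains a ball $B(0,r)$ with $r>0$. Hence
$$\sigma(x):=\sup_{\zeta\in Tx}\|\zeta\|\le\beta_u(x)/r\to0\quad\text{as }x\to u.$$
By (2.3), $\xi:=f-Au\in\partial j(u)$. Inequality (2.7) with $t=1$ gives
$$j(x)-j(u)\ge\langle\xi,x-u\rangle-\tfrac{\alpha_j}2e^2.$$
Together with the monotonicity of $A$, it also gives
$$j(x)-j(u)\le-\Phi(x;u-x)+\langle Ax-f,u-x\rangle+\tfrac{\alpha_j}2e^2\le\langle\xi,x-u\rangle+\sigma(x)e+\tfrac{\alpha_j}2e^2.$$
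Thus $j$ is Fréchet differentiable at $u$, with derivative $\xi$.

Next, $\langle Au-Ax,h\rangle=j^0(x;h)-\langle\xi,h\rangle-\Phi(x;h)$. By (4.5),
$$\limsup_{x\to u}\|Ax-Au\|\le\sup_{\|h\|\le1}\Big[\frac{j(u+th)-j(u)}t-\langle\xi,h\rangle\Big]+\frac{\alpha_jt}2.$$
The right-hand side tends to zero as $t\downarrow0$, so $A$ is continuous at $u$. □

**Remark 4.1.** Suppose that (M) and (1.3) hold. Then, for $t>0$,
$$j^0(x;h)+j^0(x;-h)\le j^0(x;h)+j^0(x+th;-h)+d_j(t\|h\|)\|h\|\le\alpha_jt\|h\|^2+d_j(t\|h\|)\|h\|.$$
Letting $t\downarrow0$ shows that $j^0(x;\cdot)$ is linear. By (H5) and (1.3), $j$ is then of class $C^1$. So Corollary 4.1(b) contains [19, Theorem 4.1]. With $j=0$, it also contains [6, Theorem 8].

Moreover, any point $u$ is the solution for $K=X$, $\varphi=0$ and $f\in Au+\partial j(u)$. Hence, under (M), the criterion is valid for all $K$, $\varphi$, $f$ satisfying (H1) if and only if $A$ is continuous and $j$ is Fréchet differentiable on $X$.

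In the next three examples, $K=X$, $A$ is the identity, $\varphi=0$ and $f=0$.

**Example 4.1.** Let $X=\mathbb R$ and $j(x)=|x|$. Then (M) holds, $u=0$, and (1.4) fails. Hence $\mathscr T_3\subset\mathscr T_{\rm loc}\ne\mathscr T_{\mathscr P}$. The semicontinuity condition [19, (3.1)] is automatic in finite dimension. So the inclusion $\mathscr T_3\subset\mathscr T_{\mathscr P}$ of [19, Theorem 3.1] can be strict, which was left open there.

**Example 4.2.** Let $X=\ell^2$, with canonical basis $\{\mathbf e_k\}$, and let $j(x)=\sup_k(x_k-1/k)^+$. This function is convex and Lipschitz, and $j(th)/t\to0$ as $t\downarrow0$ for each $h$. Hence $\partial j(0)=\{0\}$, $u=0$, and (1.4) holds. But $j(2\mathbf e_k/k)=1/k$, so $j$ is not Fréchet differentiable at $0$. Thus $\mathscr T_1\ne\mathscr T_{\rm loc}=\mathscr T_{\mathscr P}$, and (4.3) cannot be omitted from Theorem 4.1(c).

**Example 4.3.** Let $X=\mathbb R$ and let $j$ be a Lipschitz function with $\partial j\equiv[-1,1]$; see [3]. Then (H1)–(H4) hold, $\Sigma=[-1,1]$ and $\rho(x)=d(x,\Sigma)$. The criterion is valid although (1.4) fails. Thus (H5) cannot be omitted from Theorem 4.1.

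We show next that, under (M), a failure of (1.4) cannot be overcome by any other test of the same local nature. Fix $K$, $A$, $\varphi$ and $f$. Call a potential *admissible* if, together with $A$, it satisfies (M).

**Definition 4.1.** A *local test* assigns to each admissible potential a set of accepted sequences, subject to two rules.

1. Subsequences of accepted sequences are accepted.
2. If two admissible potentials coincide on an open set containing all the points $u_n$, then $\{u_n\}$ is accepted for both or for neither.

The test is *sound* if, for every admissible potential, each accepted sequence converges to the corresponding solution.

By Theorem 3.1, both $\mathscr T_1$ and $\mathscr T_{\rm loc}$ define sound local tests.

**Theorem 4.2.** *Assume* (H1) *and* (M), *and let $u$ be the solution. Every sequence accepted for $j$ by a sound local test belongs to $\mathscr T_{\rm loc}$. Consequently, some sound local test accepts for $j$ all sequences converging to $u$ if and only if (1.4) holds.*

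*Proof.* Let $\{u_n\}$ be accepted for $j$. Then $u_n\to u$, so $(S_1)$ holds. Suppose that $(S_6)$ fails. After passing to a subsequence, there are $v\in K$ and $\eta>0$ such that $G(u_n,v)\le-2\eta$ for all $n$. Put
$$h=v-u,\qquad c=\langle f-Au,h\rangle+\varphi(u)-\varphi(v)-\eta,\qquad U=\{x\in X:j^0(x;h)<c\}.$$
The set $U$ is open. By (4.4) and the demicontinuity of $A$, $\limsup j^0(u_n;h)\le c-\eta$. After deleting finitely many terms, we have $u_n\in U$ for all $n$.

Choose $\tilde\alpha\in(\alpha_j,m_A)$ and put $M=\alpha_j\tilde\alpha\|h\|^2/(\tilde\alpha-\alpha_j)$. Then $M\ge\alpha_j\|h\|^2$, and Young's inequality gives
$$\alpha_j\|z-\tau h\|^2\le\tilde\alpha\|z\|^2+M\tau^2\quad\forall\,z\in X,\ \tau\in\mathbb R.\tag{4.6}$$
We define a new potential by an infimal convolution in the direction $h$:
$$\tilde j(x)=\min_{0\le t\le1}\Big\{j(x-th)+ct+\frac M2t^2\Big\}.$$

*Step i) The function $\tilde j$ is admissible.* It is Lipschitz on $B(0,R)$ with constant $c_0+c_1(R+\|h\|)$, so it satisfies (2.4) with $c_0+c_1\|h\|$ in place of $c_0$. Let $t$ and $t'$ attain the minimum at $x$ and $y$, respectively. Use $(1-s)t+st'$ as a competitor at $(1-s)x+sy$. By (2.6),
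$$\tilde j((1-s)x+sy)\le(1-s)\tilde j(x)+s\tilde j(y)+\frac{s(1-s)}2\Big[\alpha_j\|x-y-(t-t')h\|^2-M(t-t')^2\Big].$$
By (4.6), the bracket is at most $\tilde\alpha\|x-y\|^2$. Lemma 2.1 shows that $\tilde j$ is regular and satisfies (2.5) with the constant $\tilde\alpha<m_A$.

*Step ii) We have $\tilde j=j$ on $U$.* If $x\in U$, then $j^0(x;-h)\ge-j^0(x;h)>-c$. By (2.7),
$$j(x-th)\ge j(x)-ct-\tfrac M2t^2\quad\forall\,t\in[0,1].$$
So the minimum is attained at $t=0$.

*Step iii) The point $u$ does not solve the problem with potential $\tilde j$.* Since $u_n\in U$ and $u_n\to u$, continuity gives $\tilde j(u)=j(u)$. Hence $\tilde j(u+th)\le\tilde j(u)+ct+\frac M2t^2$ for $t\in[0,1]$. By regularity, $\tilde j^0(u;h)\le c$. Therefore
$$\langle Au-f,v-u\rangle+\tilde j^0(u;v-u)+\varphi(v)-\varphi(u)\le-\eta<0.$$

By Steps i) and ii), $\{u_n\}$ is accepted for $\tilde j$. By Step iii), its limit is not the corresponding solution. This contradicts soundness and proves the first assertion. The second follows from Theorem 4.1(b). □

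A criterion which is inherited by subsequences and valid for all data satisfying (M) must therefore use $j$ away from the points $u_n$. The set $\mathscr T_{\rm ball}$ does so through a supremum over a ball. One explicit evaluation point for each $v$ is in fact enough. For $\theta\in(0,1)$, put
$$G_\theta(x,v)=\Phi(x+\theta(v-x);v-x)+\varphi(v)-\varphi(x),\qquad\rho_\theta(x)=\sup_{v\in K}\frac{(-G_\theta(x,v))^+}{1+\|v-x\|}.$$
Moving the evaluation point towards the test point is Minty's device [13], and $\rho_\theta$ is related to the dual gap function of a variational inequality [5]. Under (M), the function $s\mapsto\Phi(x+sh;h)$ is nondecreasing by (2.9), so $\rho_\theta\le\rho$.

**Theorem 4.3.** *Assume* (H1) *and* (M), *let $u$ be the solution, and let $\theta\in(0,1)$. For every sequence $\{u_n\}\subset X$,*
$$u_n\to u\iff d(u_n,K)\to0\ \text{ and }\ \rho_\theta(u_n)\to0.$$
*More precisely, choose $r\in(0,1]$ and $L$ such that $T$ is bounded by $L$ on $B(u,2)$ and $\varphi$ is $L$-Lipschitz on $B(u,r)$. Then*
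$$(1-\theta)(m_A-\alpha_j)\|x-u\|^2\le\rho_\theta(x)(1+\|x-u\|)+2L\,d(x,K)\quad\forall\,x\in X,\tag{4.7}$$
$$\rho_\theta(x)\le\frac{3L}\theta\|x-u\|\quad\forall\,x\in B(u,r).\tag{4.8}$$

*Proof.* Put $e=\|x-u\|$. By (2.3), there is $\zeta_0\in Tu+\partial\varphi(u)$ with $-\zeta_0\in N_K(u)$, and $\|\zeta_0\|\le2L$. For every $v\in K$,
$$G(u,x)\ge\langle\zeta_0,x-u\rangle\ge\langle\zeta_0,x-v\rangle.$$
Hence $G(u,x)\ge-2L\,d(x,K)$. Apply (2.8) to the points $u$ and $x+\theta(u-x)$, and divide by $1-\theta$. This gives
$$G_\theta(x,u)+G(u,x)\le-(1-\theta)me^2,$$
and (4.7) follows.

Now let $e\le r$ and $v\in K$. Put
$$h=v-x,\qquad\tau=\frac\theta{1+\|h\|},\qquad y=x+\tau h,\qquad z=u+\tau(v-u).$$
Then $z\in K$, $y\in B(u,2)$ and $\|y-z\|\le e$. We use, in turn, (2.2), (2.9), (2.2) again, the inequality $G(u,z)\ge0$ and the convexity of $\varphi$:
$$\begin{aligned}\tau\Phi(y;h)&\ge\Phi(y;y-u)-Le\ge\Phi(u;y-u)-Le\ge\Phi(u;z-u)-2Le\\&\ge\varphi(u)-\varphi(z)-2Le\ge\tau\big(\varphi(u)-\varphi(v)\big)-2Le.\end{aligned}$$
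Since $\tau\le\theta$, we have $\Phi(x+\theta h;h)\ge\Phi(y;h)$. Therefore
$$G_\theta(x,v)\ge-\frac{2Le}\tau+\varphi(u)-\varphi(x)\ge-\frac{3Le}\theta(1+\|h\|),$$
which proves (4.8).

The direct implication in the theorem follows from (4.8). The converse follows from (4.7), or from Lemma 3.1 with $y_n=u_n+\theta(v-u_n)$. □

**Remark 4.2.** The powers of $\|x-u\|$ in (4.7) and (4.8) cannot be improved. Let $X=K=\mathbb R$, $Ax=x$, $\varphi=0$ and $f=0$. If $j=0$, then $\rho_\theta(x)\le x^2/(4\theta)$. If $j=|\cdot|$ and $x>0$, the test point $v=x-x/(2\theta)$ gives $\rho_\theta(x)\ge x/(2\theta+x)$.

## 5. An example

We consider the model of [19, Section 5], with a potential that does not depend on the space variable. An elastic membrane occupies a bounded domain $\Omega\subset\mathbb R^2$ and is clamped on its boundary. It is loaded by $f_0\in L^2(\Omega)$ and may touch a rigid obstacle covered by a layer of thickness $g>0$. The reaction of the layer derives from a potential $q$.

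Let $X=H_0^1(\Omega)$ with $\|v\|=\|\nabla v\|_{L^2}$, let $\mu>0$ and $\varphi=0$, and put
$$K=\{v\in X:v\le g\text{ a.e.}\},\quad\langle Au,v\rangle=\mu\int_\Omega\nabla u\cdot\nabla v\,dx,\quad j(v)=\int_\Omega q(v)\,dx,\quad\langle f,v\rangle=\int_\Omega f_0v\,dx.$$

**Problem $\mathscr M$.** *Find $u\in K$ such that*
$$\mu\int_\Omega\nabla u\cdot\nabla(v-u)\,dx+\int_\Omega q^0(u;v-u)\,dx\ge\int_\Omega f_0(v-u)\,dx\quad\forall\,v\in K.\tag{5.1}$$

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$. We assume that
$$\begin{cases}q:\mathbb R\to\mathbb R\text{ is locally Lipschitz, and }q\text{ or }-q\text{ is regular},\\ |\xi|\le a_0+a_1|r|\ \text{ and }\ \xi r\ge-b_0|r|-b_1r^2\quad\forall\,r\in\mathbb R,\ \xi\in\partial q(r),\\ \text{where }a_0,a_1,b_0\ge0\text{ and }0\le b_1<\mu\lambda_1.\end{cases}\tag{5.2}$$
For such potentials, (5.2) follows from the assumptions of [19]. It does not require relaxed monotonicity, and it allows concave kinks such as $q(r)=-|r|$. We write $\partial q(r)=[q_-(r),q_+(r)]$.

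**Theorem 5.1.** *Assume (5.2). Then Problem $\mathscr M$ has a nonempty compact set of solutions. The equalities $\mathscr T_1=\mathscr T_2=\mathscr T_3=\mathscr T_{\mathscr P}$ hold if and only if every solution $u$ satisfies*
$$q_-(u)=q_+(u)\ \text{ a.e. in }\{u<g\}\qquad\text{and}\qquad f_0\ge q_+(g)\ \text{ a.e. in }\{u=g\}.\tag{5.3}$$

*Proof.* We proceed in three steps.

*Step i) The hypotheses of Theorem 4.1(c).* By the standard results on integral functionals [12, Section 3.3], $j$ is Lipschitz on bounded sets, $j$ or $-j$ is regular, and $j^0(w;v)=\int_\Omega q^0(w;v)\,dx$. So (5.1) is an instance of (1.1), and (H1), (H2) and (H5) hold. Moreover,
$$\partial j(w)=\{\xi\in L^2(\Omega):q_-(w)\le\xi\le q_+(w)\text{ a.e.}\},\tag{5.4}$$
because both sides are closed convex subsets of $X^*$ with the same support function.

The embeddings $X\subset L^2(\Omega)\subset X^*$ are compact. This gives (4.3) and, by Proposition 2.1(c), also (H4). For $\|z\|\le r$, (5.2) and (5.4) give
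$$\Phi(w;z-w)\le-(\mu-b_1/\lambda_1)\|w\|^2+C_r(1+\|w\|),$$
so (H3) holds.

Finally, $q(r)\ge q(0)-b_0|r|-\frac{b_1}2r^2$. The energy $\frac\mu2\|v\|^2+j(v)-\langle f,v\rangle$ is therefore coercive, and it is sequentially weakly lower semicontinuous. It has a minimizer on $K$, which solves (5.1). The solution set is compact by Theorem 3.1.

*Step ii) The reaction of the obstacle.* For $u\in K$ and $\lambda\in L^2(\Omega)$, we have
$$\lambda\in N_K(u)\iff\lambda\ge0\text{ a.e. in }\Omega\ \text{ and }\ \lambda=0\text{ a.e. in }\{u<g\}.\tag{5.5}$$
The implication from right to left is clear. For the other one, test with $u-\psi$ and with $u+\psi\min\{1,g-u\}$, where $\psi\in C_c^\infty(\Omega)$ and $0\le\psi\le1$.

Let $u$ be a solution. By (2.3), there is $\xi\in\partial j(u)$ such that $\lambda:=f_0+\mu\Delta u-\xi\in N_K(u)$. Thus $u$ solves the classical obstacle problem with constant obstacle $g$ and load $f_0-\xi\in L^2(\Omega)$. For this problem, the Lewy–Stampacchia inequality [16, Chapter 5] states that $0\le\lambda\le(f_0-\xi)^+$. Hence $\Delta u\in L^2(\Omega)$ and $u\in H^2_{\rm loc}(\Omega)$. In particular, $\Delta u=0$ a.e. on each level set of $u$.

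*Step iii) The inclusion (1.4).* It requires that $\lambda':=f_0+\mu\Delta u-\xi'\in N_K(u)$ for every $\xi'\in\partial j(u)$. By Step ii), $\lambda'\in L^2(\Omega)$ and
$$\lambda'=\xi-\xi'\ \text{ a.e. in }\{u<g\},\qquad\lambda'=f_0-\xi'\ \text{ a.e. in }\{u=g\}.$$
By (5.4) and (5.5), this requirement is equivalent to (5.3). Theorem 4.1(c) concludes the proof. □

We end with a layer that has a yield limit $\kappa$.

**Corollary 5.1.** *Let $q(r)=\kappa|r|$ with $\kappa>0$, and let $u$ be the unique solution. Then $\mathscr T_1=\mathscr T_{\mathscr P}$ if and only if the set $\{u=0\}$ has measure zero. This holds if $|f_0|>\kappa$ a.e. It fails whenever $\|f_0\|_{L^1(\Omega)}<\kappa|\Omega|$.*

*Proof.* Here (M) holds with $\alpha_j=0$. The second condition in (5.3) is automatic, since $f_0-\kappa=\lambda\ge0$ a.e. in $\{u=g\}$. The first one says that $|\{u=0\}|=0$. By Step ii) above, $f_0=\xi\in[-\kappa,\kappa]$ a.e. in $\{u=0\}$, which proves the second assertion.

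For the last one, let $u_\varepsilon=\max\{-\varepsilon,\min\{u,\varepsilon\}\}$. Testing (5.1) with $v=u-u_\varepsilon\in K$ gives $\kappa\int_\Omega|u_\varepsilon|\,dx\le\varepsilon\|f_0\|_{L^1(\Omega)}$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
$$\kappa\,|\{u\ne0\}|\le\|f_0\|_{L^1(\Omega)}<\kappa|\Omega|.\qquad\square$$

In mechanical terms, the criterion (1.2) fails for this layer exactly when a part of the membrane of positive area stays at rest. By Theorem 4.2, every sound local test then misses some sequence converging to $u$. The criterion of Theorem 4.3 remains valid for every load.
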